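# How the Error Guarantee for Distinct Values Depends on the Confidence Level

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the smallest ratio error with which the number of distinct values in a column of $n$ rows can be estimated by examining $r$ rows, when the estimator may fail with probability $\gamma$. Charikar, Chaudhuri, Motwani, and Narasayya gave a lower bound of order $\sqrt{n/r}$, which is known to be tight up to a constant factor for small fixed $\gamma$. We determine the optimal error *exactly*, over all adaptive randomized estimators, whenever $\gamma\le 1/10$ and $2\le r\le n/2$. For all larger $\gamma$ we determine it up to absolute constant factors, provided $r\ge n^{1/4}$. In that range the square-root law is the first of an infinite sequence. For fixed $\gamma\in(0,1)$, the optimal error has order $(n/r)^{1/2}$ if $\gamma<1/2$, order $(n/r)^{1/3}$ if $\gamma=1/2$, order $(n/r)^{1/4}$ if $1/2<\gamma<2/3$, order $(n/r)^{1/5}$ if $\gamma=2/3$, and so on.

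## 1. INTRODUCTION

A query optimizer needs to know roughly how many distinct values a column holds, and on a large table it must often infer this from a small part of the data. A guarantee for such an estimate has two components: the factor $\alpha$ by which the estimate may be wrong, and the probability $\gamma$ with which that factor may be exceeded.

This paper is about the trade-off between the two. We first prove two negative results that apply to every estimator, however it selects its rows. We then give estimators that match them. The first is matched exactly, at confidence 90% or higher and for $2\le r\le n/2$. The second concerns lower confidence, and is matched within an absolute constant factor for $r\ge n^{1/4}$.

### 1.1 Related Work

Our starting point is Theorem 1 of Charikar, Chaudhuri, Motwani, and Narasayya [2]. It states that for $\gamma>e^{-r}$, every estimator has, on some input and with probability at least $\gamma$, ratio error at least

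$$\sqrt{\frac{n-r}{2r}\ln\frac1\gamma}. \tag{1}$$

The proof compares a constant column with a column containing a few rare values. The same paper proposes the estimator GEE and shows that its *expectation* is within a factor $O(\sqrt{n/r})$ of the truth.

Bar-Yossef, Kumar, and Sivakumar [1] also obtained a lower bound of this order. Raskhodnikova, Ron, Shpilka, and Smith [7] observed that $\alpha$ times the number of distinct values in $O(n/\alpha^2)$ samples has ratio error at most $\alpha$ with probability at least $2/3$. Thus the sample complexity at that confidence is $\Theta(n/\alpha^2)$; see Wu and Yang [11]. We know of no earlier exact determination of the optimal error, nor of earlier tight bounds for $\gamma$ near or above $1/2$.

Later work has concentrated on additive error [7, 9, 11, 12] and on testing support size [3, 10]. We borrow the following tools.

- Poissonization and moment matching for lower bounds come from [7, 9, 12].
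- Our interpolation nodes are the squares together with one extra point, a device from Špalek's dual polynomial for OR [8].
- The statistic in Section 5 is a damped alternating series, in the manner of Orlitsky, Suresh, and Wu [5]. The lower bound on its mean is analogous to those in [3, 10].
- Converting an expectation into a slightly biased coin is familiar from unbounded-error computation [6].

### 1.2 Overview and Discussion of Main Results

Let $\alpha^*(\gamma)$ be the optimal ratio error at failure probability $\gamma$, and let $N=n/r$.

**High confidence.** For $2\le r\le n/2$ and $0\le\gamma\le 1/10$, we prove (Corollary 1) that

$$\alpha^*(\gamma)^2=\min\left\{k\in\mathbb N:\ \binom{n-k}{r}\Big/\binom nr\le\frac{\gamma}{1-\gamma}\right\}.$$

This value exceeds (1) wherever both apply, by a factor approaching $\sqrt2$ for small $\gamma$ and large $r$ and $N$. It also covers $\gamma\le e^{-r}$, and it is attained by an explicit estimator.

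**Lower confidence.** For $r\ge n^{1/4}$ and fixed $\gamma\in(0,1)$, the order of $\alpha^*(\gamma)$ is as follows (Corollary 2).

| Confidence $1-\gamma$ | $(\frac12,1)$ | $\frac12$ | $(\frac13,\frac12)$ | $\frac13$ | $(\frac14,\frac13)$ | $\cdots$ |
|---|---|---|---|---|---|---|
| Optimal error | $N^{1/2}$ | $N^{1/3}$ | $N^{1/4}$ | $N^{1/5}$ | $N^{1/6}$ | $\cdots$ |

In particular, the optimal *median* error has the order of the cube root of $n/r$. The constants in Theorems 2 and 4 do not depend on $\gamma$, so these theorems also describe the transitions. For example, for $r\ge n^{1/4}$ and $0<\varepsilon\le1/20$,

$$\alpha^*(\tfrac12-\varepsilon)=\Theta\Big(\max\Big\{N^{1/3},\sqrt{N/\log(1/\varepsilon)}\Big\}\Big),$$

$$\alpha^*(\tfrac12+\varepsilon)=\Theta\Big(\min\Big\{N^{1/3},(N\log(1/\varepsilon))^{1/4}\Big\}\Big).$$

These results also show that (1) needs a qualification. Its proof treats the answer on a constant sample as a fixed number. If the answer itself may be randomized, then (1) fails for every fixed $\gamma\in[1/2,1)$ once $N$ is large and $r\ge n^{1/4}$ (Section 5.3).

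Section 3 proves the negative results. Sections 4 and 5 present the matching estimators.

## 2. PRELIMINARIES

The column has $n$ rows and $D$ distinct values, and value $v$ occurs $n_v$ times. An estimator knows $n$, examines at most $r$ rows ($1\le r\le n$), and returns a positive real $\hat D$. It may be adaptive and randomized. Its *ratio error* is $\max\{\hat D/D,\ D/\hat D\}$.

An *$(\alpha,\gamma)$-estimator* has ratio error at most $\alpha$ with probability at least $1-\gamma$ on every column. We let $\alpha^*(\gamma)$ be the infimum of the $\alpha\ge1$ for which one exists. We write $d$ for the number of distinct values in a sample.

The probability that a uniformly random set of $r$ rows misses $k$ given rows is

$$\pi_k=\binom{n-k}{r}\Big/\binom nr=\binom{n-r}{k}\Big/\binom nk,$$

with $\pi_k=0$ for $k>n-r$.

For $1/3\le\gamma<1$, write

$$\frac1{1-\gamma}=m+\Delta,\qquad m\ge2\text{ an integer},\quad -\tfrac12\le\Delta<\tfrac12,$$

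and define

$$\tau=\min\Big\{\log_2\frac1{|\Delta|},\ N^{1/(2m-1)}\Big\},\qquad
\Phi=\begin{cases}(N\tau)^{1/(2m)}&\text{if }\Delta\ge0,\\ (N/\tau)^{1/(2m-2)}&\text{if }\Delta<0.\end{cases} \tag{2}$$

Here $\log_2(1/0)=\infty$. Note that $\tau\ge1$ and $|\Delta|\le2^{-\tau}$. Since $\tau^{2m-1}\le N$,

$$(N\tau)^{1/(2m)}\le(N/\tau)^{1/(2m-2)},\quad\text{with equality if }\tau=N^{1/(2m-1)}. \tag{3}$$

Our results for $\gamma\ge1/3$ assume $r\ge\tau$. This always holds when $r\ge n^{1/4}$, because then $r\ge N^{1/3}$.

We use the standard Chernoff bounds (see [4] for sampling without replacement). If $X$ is binomial, Poisson, or hypergeometric with mean $\mu$, then

$$\Pr[X\le\mu/2]\le e^{-\mu/8},\qquad \Pr[X\ge2y]\le e^{-y/3}\quad\text{for }y\ge\mu. \tag{4}$$

## 3. NEGATIVE RESULTS FOR ESTIMATION

### 3.1 Two Scenarios

The first bound uses the two scenarios of [2]. We keep the exact probability of confusing them and allow for a randomized answer.

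**THEOREM 1.** *Let $\alpha\ge1$ and $k=\lfloor\alpha^2\rfloor$. Every $(\alpha,\gamma)$-estimator satisfies $\gamma\ge\pi_k/(1+\pi_k)$.*

**PROOF.** We may assume $k\le n-r$.

*Scenario A:* Every row holds the value $x$.

*Scenario B:* A uniformly random set of $k$ rows holds $k$ different new values, and the other rows hold $x$.

In Scenario A the estimator returns $\hat D\le\alpha$ with probability at least $1-\gamma$. Fix random bits for which it does so. With probability at least $\pi_k$, the special rows of Scenario B avoid all rows examined in that run, and the same answer is returned. Its ratio error is then at least $(k+1)/\alpha>\alpha$. Hence $\gamma\ge(1-\gamma)\pi_k$. ∎

### 3.2 Many Scenarios

Theorem 1 loses its force as $\gamma$ approaches $1/2$. To go further, we build $m$ random columns whose numbers of distinct values are far apart, but whose samples are exponentially close in distribution. No estimator can succeed on all of them with probability much above $1/m$.

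We also arrange that a sample from these columns is constant with a probability that, though tiny, is much larger than the distance between the distributions. On that event the estimator must also allow for Scenario A. This pushes its success probability strictly below $1/m$, and produces the exponents $1/3,1/5,\dots$.

**THEOREM 2.** *Let $1/3\le\gamma<1$, and let $\tau$ and $\Phi$ be as in (2). If $r\ge\tau$, then $\alpha^*(\gamma)\ge\Phi/3000$.*

We need an interpolation formula whose total weight stays bounded as its degree grows. The bounded weight is what keeps a constant sample likely enough.

**LEMMA 1.** *Let $L\ge1$ be an integer. Put $x_0=1/(48L)$ and $x_j=j^2/(12L)$ for $1\le j\le L$. There are reals $c_0,\dots,c_L$ such that $\sum_jc_jQ(x_j)=Q(0)$ for every polynomial $Q$ of degree at most $L$, and*

$$\sum_j|c_j|e^{6x_j}\le4.$$

**PROOF.** Take the Lagrange weights $c_j=\prod_{i\ne j}x_i/(x_i-x_j)$. For $j\ge1$,

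$$|c_j|=\frac{2}{4j^2-1}\cdot\frac{(L!)^2}{(L-j)!\,(L+j)!}=\frac2{4j^2-1}\prod_{i=1}^j\Big(1-\frac{2i-1}{L+i}\Big)\le\frac{2e^{-j^2/(2L)}}{4j^2-1}.$$

Therefore $\sum_{j\ge1}|c_j|e^{6x_j}\le\sum_{j\ge1}2/(4j^2-1)=1$. The weights sum to $1$, so $|c_0|\le2$, and $|c_0|e^{6x_0}\le2e^{1/8}<3$. ∎

Fix $L$ and a real $\lambda>0$, and put $R=2(r+L)$. For $0\le t\le\lambda$, let

$$w_j(t)=\frac{\lambda|c_j|-tc_j}{x_j},\qquad\text{so that}\qquad 0\le w_j(t)\le\frac{2\lambda|c_j|}{x_j}.$$

*Scenario $t$:* The following sources emit values at the times of independent Poisson processes.

- One *heavy* source has rate $R$.
- For each $j$, an independent Poisson number of *light* sources, with mean $w_j(t)$, have rate $x_j$ each.
- One *fresh* source has rate $t$.

The fresh source emits a new value every time. Each other source repeats a value of its own. The column consists of the first $n$ emissions, with its distinct values renamed by a uniformly random injection into $\{1,\dots,n\}$.

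**LEMMA 2.** *Let $P_t$ be the distribution of the answer of an $(\alpha,\gamma)$-estimator in Scenario $t$.*

*(a) The total variation distance between $P_t$ and $P_0$ is at most $(4\lambda+1)e^{-L}$.*

*(b) $P_0((0,\alpha])\ge(e^{-4\lambda}-e^{-L})(1-\gamma)$.*

*(c) Put $y=tn/R$. If $9\lambda\le L$ and $y\ge\max\{16L,\,768\lambda L\}$, then in Scenario $t$ we have $y/4\le D\le4y$ with probability at least $1-4e^{-L}$.*

**PROOF.** We may assume that the estimator examines exactly $r$ different rows. Given the sources, successive emissions choose their sources independently, so the rows are exchangeable. Once the estimator's random bits are fixed, a sequence of observed values determines the positions examined. By exchangeability, these positions hold that sequence with the same probability as the first $r$ rows do. We may therefore compute $P_t$ by feeding the estimator the first $r$ rows.

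Let $G$ be the number of heavy emissions during the time interval $[0,1]$. Then

$$\Pr[G<r]\le e^r\,\mathrm E[e^{-G}]=e^{r-(1-1/e)R}\le e^{-L}.$$

(a) For $h\ge1$, let $F_h$ count the non-heavy values emitted exactly $h$ times during $[0,1]$. By Poisson splitting, $G,F_1,F_2,\dots$ are independent. With $\phi_h(x)=e^{-x}x^{h-1}/h!$, the variable $F_h$ is Poisson with mean

$$\theta_h(t)=t\phi_h(0)+\sum_jw_j(t)\,x_j\phi_h(x_j).$$

Thus $\theta_h(t)-\theta_h(0)=t\big(\phi_h(0)-\sum_jc_j\phi_h(x_j)\big)$. By Lemma 1, the Taylor terms of $\phi_h$ of degree at most $L$ cancel in this expression. For $p\ge1$, the absolute values of the coefficients of $x^p$ in all the $\phi_h$ sum to

$$\sum_{h=1}^{p+1}\frac1{h!\,(p+1-h)!}\le\frac{2^p}{p!}.$$

Consequently,

$$\sum_h|\theta_h(t)-\theta_h(0)|\le\lambda\sum_j|c_j|\sum_{p>L}\frac{(2x_j)^p}{p!}\le\lambda e^{-L}\sum_j|c_j|e^{2ex_j}\le4\lambda e^{-L}.$$

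Two Poisson variables can be coupled to differ with probability at most the difference of their means. So Scenarios $t$ and $0$ can be coupled to have the same $(G,F_1,F_2,\dots)$, except with probability $4\lambda e^{-L}$. Given these counts, the emissions during $[0,1]$ occur in uniformly random order. If $G\ge r$, the conditional distribution of the first $r$ rows is therefore the same in both scenarios. This proves (a).

(b) In Scenario $0$, the probability that no light source emits during $[0,1]$ is

$$\exp\Big(-\sum_jw_j(0)(1-e^{-x_j})\Big)\ge e^{-4\lambda}.$$

If in addition $G\ge r$, the first $r$ rows hold a single value with a uniformly random name. The estimator then behaves as on a constant column, and returns at most $\alpha$ with probability at least $1-\gamma$.

(c) Let $S$ be the total rate of the light sources. Since $e^x-1\le xe^x$, Lemma 1 gives

$$\mathrm E[e^S]=\exp\Big(\sum_jw_j(t)(e^{x_j}-1)\Big)\le e^{8\lambda}.$$

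Hence $\Pr[S+t>R]\le e^{9\lambda-R}\le e^{-L}$. Given sources with $S+t\le R$, the number of fresh rows is binomial with mean $nt/(R+S+t)\in[y/2,y]$. By (4), it lies in $[y/4,2y]$ except with probability $2e^{-L}$.

The number of light sources is Poisson with mean at most $8\lambda/x_0=384\lambda L\le y/2$. By (4), it is at most $y$ except with probability $e^{-y/6}\le e^{-L}$. Outside these exceptional events, $y/4\le D\le3y+1\le4y$. ∎

**PROOF OF THEOREM 2.** Suppose that an $(\alpha,\gamma)$-estimator exists with $\alpha=\Phi/3000\ge1$. Put $s=1-\gamma$ and

$$L=\lceil4m\tau\rceil,\qquad M=n/R,\qquad\rho=(17\alpha^2)^{m-1},\qquad\beta=(17/3000^2)^{m-1}.$$

We have $L\le5m\tau$. Since $r\ge\tau$, we get $R\le12mr$ and $M\ge N/(12m)$. Also $\beta\le10^{-5}/m^2$, and by (3), $\rho=\beta\Phi^{2m-2}\le\beta N/\tau$. Therefore

$$L\rho/M\le60m^2\beta\le1/1000. \tag{5}$$

By (2) and (3), one of the following cases applies.

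*Case 1:* $\Phi^{2m}=N\tau$. Put $y_1=\max\{16L,5\alpha^2\}$.

*Case 2:* $\Delta=-2^{-\tau}$. Put $y_1=16L$.

For $1\le i\le m$, let $y_i=y_1(17\alpha^2)^{i-1}$ and $t_i=y_i/M$. Set $\lambda=t_m=y_1\rho/M$.

We check the hypotheses of Lemma 2(c). By (5), $16L\rho/M\le\tau/50$. In Case 1 we also have $5\alpha^2\rho/M\le\beta N\tau/M\le12m\beta\tau\le\tau/50$. So $\lambda\le\tau/50$ in both cases, and in particular $9\lambda\le L$. Moreover, (5) gives $768\lambda L\le y_1$. Thus Lemma 2(c) applies to every $t_i$, with $y=y_i$.

The intervals $I_i=[y_i/(4\alpha),\,4\alpha y_i]$ are pairwise disjoint. When $y_i/4\le D\le4y_i$, every answer with ratio error at most $\alpha$ lies in $I_i$. Parts (c) and (a) of Lemma 2 give

$$P_0(I_i)\ge s-(4\lambda+5)e^{-L}\ge s-6\tau e^{-L}\qquad(1\le i\le m). \tag{6}$$

With $u=m\tau\ge2$, we have $26m^2\tau2^\tau\le26u^2e^u\le e^{4u}\le e^L$. Hence $13m^2\tau e^{-L}\le2^{-\tau}/2$.

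Sum (6) over $i$ and divide by $s$, using $1/s=m+\Delta\le2m$. This gives

$$\Delta\ge-12m^2\tau e^{-L}\ge-2^{-\tau}/2,$$

which is a contradiction in Case 2.

In Case 1, the interval $(0,\alpha]$ is disjoint from all the $I_i$. Including it in the sum by Lemma 2(b), we obtain

$$\Delta\ge e^{-4\lambda}-13m^2\tau e^{-L}\ge e^{-0.08\tau}-2^{-\tau}/2>2^{-\tau},$$

because $e^{-0.08\tau}\ge1.8\cdot2^{-\tau}$ for $\tau\ge1$. This contradicts $|\Delta|\le2^{-\tau}$. ∎

## 4. AN EXACTLY OPTIMAL ESTIMATOR

We now show that Theorem 1 holds with equality at high confidence. The estimator, which we call SCE (Scaled-Count Estimator), is that of [7] with one added coin toss. Let $k=\lfloor\alpha^2\rfloor$.

> **SCE.** Sample $r$ rows uniformly without replacement. If $d\ge2$, return $\alpha d$. If $d=1$, return $2\alpha$ with probability $\pi_k/(1+\pi_k)$, and $\alpha$ otherwise.

The coin equalizes the failure probabilities in Scenarios A and B. The work lies in showing that no other column is worse than these two.

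**THEOREM 3.** *Suppose $r\ge2$, $k=\lfloor\alpha^2\rfloor\ge3$, and $\pi_k\le1/9$. On every column, the ratio error of SCE exceeds $\alpha$ with probability at most $\pi_k/(1+\pi_k)$.*

For $j\ge1$ with $jk\le n$, let $a_j$ be the probability that the sample contains at most $j-1$ of the first $jk$ rows. Thus $a_1=\pi_k$.

**LEMMA 3.** *If $1\le j<r$ and $D>jk$, then $\Pr[d\le j]\le a_j$.*

**PROOF.** Suppose two values have multiplicities $n_1\ge n_2\ge2$, and change one copy of the second into the first. Condition on the part of the sample outside these $n_1+n_2$ rows. If $t\ge1$ rows are sampled among them, they contribute one distinct value with probability

$$\Big(\binom{n_1}t+\binom{n_2}t\Big)\Big/\binom{n_1+n_2}t,$$

and two otherwise. The change adds $\binom{n_1}{t-1}-\binom{n_2-1}{t-1}\ge0$ to the numerator. It therefore preserves $D$ and does not decrease $\Pr[d\le j]$.

Repeating this step, we may assume that all values but one occur exactly once. If $d\le j<r$, the sample contains a repeated value, which must be the exceptional one. So it contains at most $j-1$ of the $D-1\ge jk$ other rows. ∎

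**LEMMA 4.** *Under the hypotheses of Theorem 3, we have $n\le rk$, and $a_j\le\pi_k/(1+\pi_k)$ for all $j\ge2$ with $jk\le n$.*

**PROOF.** Put $v_j=n-r-(j+1)(k-1)$. We claim that

$$v_j\le(r-2j)(k-1)/2\qquad(j\ge0). \tag{7}$$

It suffices to check $j=0$, and we may assume $v_0\ge1$. Then

$$\Big(\frac{k+1}{k-1}\Big)^k\le9\le\frac1{\pi_k}=\prod_{i=0}^{k-1}\Big(1+\frac r{n-r-i}\Big)\le\Big(1+\frac r{v_0}\Big)^k.$$

The first inequality holds because its left side decreases in $k$ and equals $9$ at $k=2$. Hence $r/v_0\ge2/(k-1)$, which proves (7). It follows that $n\le r+(r+2)(k-1)/2\le rk$.

Next we show that $a_{j+1}\le a_j$ whenever $j\ge1$ and $(j+1)k\le n$. The probability of sampling exactly $a$ of the first $jk$ rows and exactly $b$ of the next $k$ rows is

$$q(a,b)=\binom{jk}a\binom kb\binom{n-(j+1)k}{r-a-b}\Big/\binom nr.$$

Comparing the events $a+b\le j$ and $a\le j-1$ gives $a_{j+1}-a_j\le q(j,0)-q(j-1,2)$. If $q(j,0)=0$, we are done. Otherwise $v_j\ge1$, so $r>2j$ by (7), and

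$$\frac{q(j-1,2)}{q(j,0)}=\frac j{jk-j+1}\binom k2\frac{r-j}{v_j}\ge\frac{jk}{jk-j+1}\ge1.$$

It remains to bound $a_2$. Take $j=1$ and write $z_b=q(0,b)$. Then $\sum_bz_b=\pi_k$, and by symmetry $a_2=z_0+2z_1$. If $z_1=0$, then $r-1>n-2k$, so $z_0=0$ and $a_2=0$. Otherwise $v_1\ge1$, and (7) gives $r\ge3$ and

$$\frac{z_0}{z_1}=\frac{v_1-1}{kr}\le\frac12,\qquad
\frac{z_2}{z_1}=\frac{(k-1)(r-1)}{2v_1}\ge\frac{r-1}{r-2},\qquad
\frac{z_3}{z_2}=\frac{(k-2)(r-2)}{3(v_1+1)}\ge\frac{r-2}{3(r-1)}.$$

The last inequality uses $v_1+1\le(r-1)(k-2)$, which follows from (7) and $k\ge3$. Thus $z_2\ge z_1$, $z_3\ge z_1/3$, and $a_2\le5z_1/2$. We conclude that

$$\pi_k\ge z_0+z_1+z_2+z_3\ge a_2+\frac{z_1}3\ge\Big(1+\frac2{15}\Big)a_2\ge(1+\pi_k)a_2.\qquad∎$$

**PROOF OF THEOREM 3.** If $D=1$, SCE fails only when it returns $2\alpha$, which has the stated probability. If $D\ge2$, then $\hat D\le\alpha D$ always, so only an underestimate can fail. Choose $j\ge0$ with $j\alpha^2<D\le(j+1)\alpha^2$. Since $\hat D\ge\alpha d$, failure requires $d\le j$, which is impossible for $j=0$.

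For $j\ge1$ we have $jk<D\le n\le rk$, so $j<r$ and Lemma 3 applies. If $j=1$, failure requires $d=1$ and the answer $\alpha$. This has probability at most $a_1/(1+\pi_k)=\pi_k/(1+\pi_k)$. If $j\ge2$, the failure probability is at most $a_j$, and Lemma 4 completes the proof. ∎

**COROLLARY 1.** *Let $2\le r\le n/2$ and $0\le\gamma\le1/10$. Let $k^*$ be the least $k$ with $\pi_k\le\gamma/(1-\gamma)$. Then $\alpha^*(\gamma)=\sqrt{k^*}$.*

**PROOF.** Theorem 1 excludes every $\alpha<\sqrt{k^*}$. Since $n\ge4$, we have $\pi_2\ge(n-2)/(4(n-1))\ge1/6$. Hence $k^*\ge3$. Also $\pi_{k^*}\le1/9$, so Theorem 3 applies with $\alpha=\sqrt{k^*}$. ∎

To compare this with (1), let $\gamma>0$ and put $x=\frac1r\ln\frac{1-\gamma}\gamma$. The identity $\pi_k=\prod_{i<r}(1-\frac k{n-i})$, valid for $k\le n-r+1$, gives

$$(n-r+1)(1-e^{-x})\le k^*\le\lceil n(1-e^{-x})\rceil.$$

For $e^{-r}<\gamma\le1/10$, we have $1-e^{-x}\ge(1-1/e)x$ and $rx\ge\frac{\ln9}{\ln10}\ln\frac1\gamma$. So $k^*\ge0.6\,\frac{n-r}r\ln\frac1\gamma$, and Corollary 1 improves on (1) throughout this range. For fixed $\gamma\in(0,1/10]$ and $r,N\to\infty$,

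$$\alpha^*(\gamma)=(1+o(1))\sqrt{\frac nr\ln\frac{1-\gamma}\gamma}.$$

As an example, take a 20% sample of a large table and $\gamma=0.1$. The bound (1) is about $2.15$, whereas the optimal error is exactly $\sqrt{10}\approx3.16$.

## 5. ESTIMATORS FOR LOWER CONFIDENCE

Throughout this section, $K=\alpha^2$. Call a number $\ell$ *good* if $\ell\le D\le K\ell$. The answer $\alpha\ell$ then has ratio error at most $\alpha$.

### 5.1 The Ladder Estimator

An estimator that may often fail can cover the plausible range of $D$ by several candidates and pick one at random.

**LEMMA 5.** *Let $T\ge1$. For a sample of $r'\ge1$ rows taken without replacement, $\Pr[D>8Tdn/r']\le e^{-T}$. Consequently, if $h\ge1$ is an integer and $K^h\ge8TN$, some estimator has ratio error at most $\alpha$ with probability at least $(1-e^{-T})/h$ on every column.*

**PROOF.** Mark one row for each value. The number $X$ of marked rows in the sample is hypergeometric with mean $\mu=Dr'/n$, and $d\ge\max\{X,1\}$. The event $d<\mu/(8T)$ requires $\mu>8T$ and $X\le\mu/2$. The first claim follows from (4).

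For the second, take $r'=r$ and return $\alpha\ell$, with $\ell$ chosen uniformly from $d,Kd,\dots,K^{h-1}d$. Whenever $D\le K^hd$, one of these candidates is good. ∎

### 5.2 The Dithered Ladder Estimator DLE

With $m$ candidates, Lemma 5 guarantees slightly less than $1/m$. To exceed $1/m$, we must tilt the choice toward a good candidate.

We use a statistic $Z$ whose mean determines $D$ to within a factor $O(N/\tau)$. This is better, by a factor of order $\tau$, than what the mean of $d$ provides. The variance of $Z$ can be exponentially large, so $Z$ is not a usable estimate by itself. After we add still wider uniform noise, however, the result falls on the same side of a given threshold as the mean with probability slightly above $1/2$.

Let $m\ge2$ be an integer, and let $\tau$ be any real with

$$30m\le\tau\le\min\{r,\ N^{1/(2m-1)}\}. \tag{8}$$

Put $K=\alpha^2=(2800N/\tau)^{1/(m-1)}$ and $\eta=2^{1-\tau}$. DLE proceeds as follows.

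1. Sample $\lceil r/2\rceil$ rows without replacement, and let $d$ be the number of distinct values seen.
2. Independently draw a Poisson variable $J$ with mean $r/50$. If $J>r/2$, return $1$. Otherwise sample $J$ rows with replacement. Let $f_i$ be the number of values that occur exactly $i$ times in this second sample, and compute
$$Z=\frac14\sum_{i\ge1}g(i)f_i,\qquad g(i)=1-\frac{(-\tau)^i\,i!}{(2i+1)!}.$$
3. Let $W=300e^{\tau/2}d$, and draw $U$ uniformly from $[-W,W]$. Let $Y$ be the point of $[d,Kd]$ nearest to $Z+U$.
4. Return $\alpha\ell$, where $\ell$ is chosen as follows. Each of the $m-1$ *moving* candidates $Y,KY,\dots,K^{m-2}Y$ has probability $(1+\eta)/m$. Each of the two *fixed* candidates $d$ and $K^{m-1}d$ has probability $(1-(m-1)\eta)/(2m)$.

The probabilities in step 4 are nonnegative and sum to $1$. At most $r$ rows are examined.

### 5.3 Analysis of DLE

**LEMMA 6.** *Under (8), on every column, DLE has ratio error at most $\alpha$ with probability at least $(1+2^{-\tau})/m$.*

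**PROOF.** We analyze the procedure without the cutoff on $J$. By the Poisson tail bound, this changes the success probability by at most $\Pr[J>r/2]\le(e/25)^{r/2}\le e^{-\tau}$.

*The mean and variance of $Z$.* The counts of the values in the second sample are now independent Poisson variables, with means $\mu_v=n_v/(50N)$. We have $g(0)=0$, and for $X$ Poisson with mean $\mu$,

$$\mathrm E[g(X)]=1-e^{-\mu}\,\frac{\sin\sqrt{\tau\mu}}{\sqrt{\tau\mu}}.$$

For $0<y\le1$ we have $(\sin y)/y\le1-y^2/6+y^4/120\le1-y^2/7$. For $y\ge1$ we have $(\sin y)/y\le\sin1<6/7$. Hence $\min\{\tau\mu,1\}/7\le\mathrm E[g(X)]\le2$. Writing $z=\mathrm E[Z]$, we obtain

$$\frac{2D}{K^{m-1}}=\frac{D\tau}{1400N}\le\frac1{28}\sum_v\min\{\tau\mu_v,1\}\le z\le\frac D2. \tag{9}$$

Since $(2i+1)!\ge4^i(i!)^2$, we have $|g(i)|\le2e^{\tau/4}$. Therefore

$$\mathrm{Var}[Z]\le\frac{e^{\tau/2}}4\sum_v\min\{\mu_v,1\}\le7e^{\tau/2}z. \tag{10}$$

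*The effect of the noise.* Condition on $d$, so that $Z$ and $U$ are independent. We claim that for every $t\ge\max\{z,d\}/2$,

$$\Pr[Z+U\le z+t]\ge\frac{1+m\eta}2\qquad\text{and}\qquad\Pr[Z+U\ge z-t]\ge\frac{1+m\eta}2. \tag{11}$$

We prove the first inequality. The second follows in the same way, since $U$ is symmetric. By (10), $\mathrm{Var}[Z]\le Wt/20$.

If $t>W$, Chebyshev's inequality gives $\Pr[Z\le z+t/2]\ge4/5$, while $\Pr[U\le t/2]\ge3/4$. The probability in question is at least $3/5$, which suffices.

Suppose now that $t\le W$. For every real $u$,

$$\Pr[U\le u]\ge\frac12+\frac u{2W}-\frac{u^2}{8W^2}.$$

This is clear for $u\le W$, and the right side never exceeds $1$. Substituting $u=t-(Z-z)$ and taking expectations,

$$\Pr[Z+U\le z+t]\ge\frac12+\frac t{2W}-\frac{t^2+Wt/20}{8W^2}\ge\frac12+\frac t{4W}\ge\frac12+\frac{e^{-\tau/2}}{2400}.$$

As $\tau\ge30m$, we have $2^\tau e^{-\tau/2}\ge e^{5m}\ge2400m$. The last term is thus at least $m2^{-\tau}=m\eta/2$, proving (11).

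*The candidates.* Condition (8) implies $K^m\ge2800N\tau$. By Lemma 5 with $T=\tau$, we have $d\le D\le K^md$ except with probability $e^{-\tau}$. Fix such a $d$. Some moving candidate is good whenever $Y\le D\le K^{m-1}Y$. There are three cases.

*Case 1: $Kd\le D\le K^{m-1}d$.* Since $Y\in[d,Kd]$, some moving candidate is always good. The success probability is at least $(1+\eta)/m$.

*Case 2: $D<Kd$.* The fixed candidate $d$ is good. If $Z+U\le D$, then $Y\le D$, so a moving candidate is good as well. By (9), $t=D-z\ge D/2\ge\max\{z,d\}/2$. So (11) applies to this event.

*Case 3: $D>K^{m-1}d$.* The fixed candidate $K^{m-1}d$ is good. Put $x=D/K^{m-1}\in[d,Kd]$. If $Z+U\ge x$, then $Y\ge x$, so a moving candidate is good as well. By (9), $t=z-x\ge z/2\ge x\ge d$. So (11) applies to this event.

In Cases 2 and 3, the success probability is at least

$$\frac{1-(m-1)\eta}{2m}+\frac{1+\eta}m\cdot\frac{1+m\eta}2\ge\frac{1+\eta}m.$$

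Removing the conditioning and restoring the cutoff, DLE succeeds with probability at least $(1+\eta)/m-2e^{-\tau}$. This is at least $(1+2^{-\tau})/m$, since $(e/2)^\tau\ge2m$. ∎

For instance, let $r\ge n^{1/4}$ and $N\ge60^3$, and take $m=2$ and $\tau=N^{1/3}$. On every column, DLE has ratio error at most $53N^{1/3}$ with probability strictly greater than $1/2$. This shows that (1) does not extend to randomized answers when $\gamma\ge1/2$.

**THEOREM 4.** *Let $1/3\le\gamma<1$, and let $\tau$ and $\Phi$ be as in (2). If $r\ge\tau$, then $\alpha^*(\gamma)\le53\,\Phi$.*

**PROOF.** The required success probability is $1/(m+\Delta)$.

First suppose $\Delta=2^{-\tau}$. Apply Lemma 5 with $h=m$ and $T=2m\tau$. Since $e^{-T}\le2^{-\tau}/(2m)\le\Delta/(m+\Delta)$, the success probability suffices. The ratio error is at most $(16m\tau N)^{1/(2m)}\le3\Phi$.

Otherwise $\Delta<0$ or $\tau=N^{1/(2m-1)}$, and in both cases $\Phi=(N/\tau)^{1/(2m-2)}$.

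If $\tau<30m$, apply Lemma 5 with $h=m-1$ and $T=m$. Since $e^{-m}\le1/(2m-1)$, the success probability is at least $1/(m-\frac12)$. The ratio error is at most

$$(8mN)^{1/(2m-2)}\le(240m^2)^{1/(2m-2)}\,\Phi\le31\,\Phi.$$

If $\tau\ge30m$, then (8) holds and we use DLE. By Lemma 6, its success probability is at least

$$\frac{1+2^{-\tau}}m\ge\frac1{m-2^{-\tau}}\ge\frac1{m+\Delta},$$

with ratio error at most $2800^{1/(2m-2)}\Phi\le53\,\Phi$. ∎

**COROLLARY 2.** *Fix $\gamma\in(0,1)$, and let $b=\lfloor\frac1{1-\gamma}\rfloor+\lceil\frac1{1-\gamma}\rceil-1$. For $n^{1/4}\le r\le n$,*

$$\alpha^*(\gamma)=\Theta\big((n/r)^{1/b}\big),$$

*with constants depending only on $\gamma$.*

**PROOF.** For $\gamma\ge1/3$, apply Theorems 2 and 4. If $\Delta=0$, then $\Phi=N^{1/(2m-1)}$ and $b=2m-1$. Otherwise $1\le\tau\le\log_2(1/|\Delta|)$, and $b$ is $2m$ for $\Delta>0$ and $2m-2$ for $\Delta<0$.

For $\gamma<1/3$, we have $b=2$. Theorem 2 gives $\alpha^*(\gamma)\ge\alpha^*(1/3)\ge\sqrt N/3000$. Lemma 5 with $h=1$ gives $\alpha^*(\gamma)\le\sqrt{8N\ln(1/\gamma)}$. In particular, the constants are absolute for $1/10<\gamma<1/3$. ∎

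## 6. CONCLUDING REMARKS

At confidence 90% or higher, and for $2\le r\le n/2$, the two scenarios of [2] are exactly the hardest inputs, and SCE is exactly optimal. Near confidence $1/2,1/3,\dots$, inputs with matching moments give stronger bounds, and the exponent of the optimal error changes. Together, the results determine the optimal error up to an absolute constant for every $\gamma$ when $n^{1/4}\le r\le n/2$.

Two questions remain open. We do not know how far beyond $\gamma=1/10$ the formula of Corollary 1 extends. We have also not determined the error when $r<\tau$, which can occur only if $r<n^{1/4}$ and $1/(1-\gamma)$ is within $2^{-r}$ of an integer.

## 7. REFERENCES

[1] Z. Bar-Yossef, R. Kumar, and D. Sivakumar. Sampling algorithms: lower bounds and applications. In *Proceedings of the ACM Symposium on Theory of Computing*, 2001.

[2] M. Charikar, S. Chaudhuri, R. Motwani, and V. Narasayya. Towards estimation error guarantees for distinct values. In *Proceedings of the ACM Symposium on Principles of Database Systems*, 2000.

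[3] R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. In *Proceedings of the ACM Symposium on Theory of Computing*, 2025. arXiv:2410.18915.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(1963): 13–30.

[5] A. Orlitsky, A.T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113(2016): 13283–13288.

[6] R. Paturi and J. Simon. Probabilistic communication complexity. *Journal of Computer and System Sciences* 33(1986): 106–123.

[7] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39(2009): 813–842.

[8] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

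[9] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proceedings of the ACM Symposium on Theory of Computing*, 2011.

[10] Q. Wang. Optimal support size testing. arXiv:2610.18723, 2026.

[11] Y. Wu and P. Yang. Sample complexity of the distinct elements problem. *Mathematical Statistics and Learning* 1(2018): 37–72. arXiv:1612.03375.

[12] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47(2019): 857–883.
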